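\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The Boundaries of Verifiable Accuracy and Robustness: A Proof with Three Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Proof with Three Neurons}
\institute{}
\maketitle

\begin{abstract}
In this note, we give a short proof of the theorem of Bastounis et al.\ on the inevitability, typicality and undetectability of instability in neural network classifiers. We use a single function of one real variable, computed by three neurons, and data whose first coordinate is $-1$, $0$ or $1$. The same argument lowers the required width from $2n$ to $3$ in input dimension $n$, and raises the probability that a random perturbation is destabilising from $1-2^{-n}$ to $1$.
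\end{abstract}

\section*{Notation}

For $x=(x_1,\dots,x_n)\in\Real^n$ we write $\|x\|$ for the Euclidean norm and $\|x\|_\infty$ for the maximum norm; $\mathbb{B}_n(\rho,0)$ is the closed Euclidean ball of radius $\rho$ about the origin; $\sign(s)$ equals $1$ if $s\geq 0$ and $0$ if $s<0$; $\mathcal{K}_\theta$ consists of the continuous functions $\Real\to\Real$ that are constant on $(-\infty,\theta)$ and strictly monotone on $[\theta,\infty)$; $h^{\circ j}$ is the $j$-fold iterate of $h$, with $h^{\circ 0}$ the identity.

\section{Introduction}

A neural network can classify all available data correctly and still change its answer after a tiny change of the input \cite{szegedy}. One perturbation may even work for many inputs at once \cite{moosavi}. Rigorous results on why such behaviour is hard to exclude are reviewed in \cite{survey}.

Bastounis, Hansen and Vla\v{c}i\'c \cite{bhv} constructed tasks on which accurate ReLU networks of a fixed architecture must be unstable, although stable and accurate networks of other architectures exist. Bastounis, Gorban, Hansen, Higham, Prokhorov, Sutton, Tyukin and Zhou \cite{source} then showed that (i) a network with zero loss can be unstable on nearly half of a well-separated sample, while (ii) a robust network with zero loss has the same architecture and arbitrarily close parameters. Furthermore, (iii) the robust network fails on other distributions, possibly so rarely that testing does not reveal it.

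The proof in \cite{source}, the only one we know of, is geometric. It puts one class on the $2^n$ vertices of a cube inscribed in the unit sphere, and the other on the part of the sphere outside a larger cube. It cuts out the small cube with $2n$ neurons, and estimates the effect of random perturbations by an orthant volume and a union bound. An intermediate cube gives the robust network, and two modifications of the vertex set give (iii).

Here we show that this geometry can be dispensed with. Three neurons suffice to accept exactly the inputs with
\[
x_1\in\{0\}\cup[1/2,\infty).
\]
This classifier is robust at $x_1=\pm1$ and unstable at $x_1=0$. Its translate by $1$ gives the same labels at $x_1=\pm1$ but is unstable at $x_1=1$. All three statements follow by assigning probabilities to these three values of $x_1$.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the theorem and compares the argument with earlier work, and Section~\ref{sec:conclusion} sums up. The Appendix contains the complete proof.

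\section{Preliminaries, assumptions, and problem settings}\label{sec:prelim}

We work in the setting of \cite{source}. Fix $\theta\in\Real$, an activation function $g_\theta\in\mathcal{K}_\theta$, and widths $\mathbf{N}=(N_L=1,N_{L-1},\dots,N_1,N_0=n)$. The class $\mathcal{NN}_{\mathbf{N},L}$ consists of the networks
\[
\varphi=\sign\circ G^L\circ g_\theta\circ G^{L-1}\circ\dots\circ g_\theta\circ G^1,
\]
where each $G^l:\Real^{N_{l-1}}\to\Real^{N_l}$ is affine and $g_\theta$ acts on each coordinate. The vector $\Theta(\varphi)$ lists the weights and biases of $G^1,\dots,G^L$.

A distribution on $[-1,1]^n\times\{0,1\}$ is \emph{$\delta$-separated} if, almost surely, two independent draws $(x,\ell)$, $(x',\ell')$ with $\ell\neq\ell'$ satisfy $\|x-x'\|\geq\delta$. The training and validation multi-sets $\mathcal{T}$ and $\mathcal{V}$ together consist of $M$ independent draws from the distribution under consideration.

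A \emph{loss function} is any map $\mathcal{R}:\Real\times\Real\to[0,\infty]$ with $\mathcal{R}(v,w)=0$ exactly when $v=w$. The associated empirical loss is
\[
\mathcal{L}(\mathcal{T}\cup\mathcal{V},\varphi)=\sum_{(x,\ell)\in\mathcal{T}\cup\mathcal{V}}\mathcal{R}(\varphi(x),\ell).
\]
A network that labels every sample point correctly has empirical loss $0$. It therefore minimises this loss over $\mathcal{NN}_{\mathbf{N},L}$, whatever $\mathcal{R}$ is, and we call it a \emph{zero-loss minimiser}.

We say that $\zeta\in\Real^n$ \emph{destabilises} $\varphi$ at $x$ if $|\varphi(x)-\varphi(x+\zeta)|=1$. The network is \emph{$\rho$-robust} at $x$ if $\varphi(x+\zeta)=\varphi(x)$ for all $\zeta\in\mathbb{B}_n(\rho,0)$.

\section{Main results}\label{sec:main}

Statements (i)--(iii) below make up Theorem~1 of \cite{source}.\footnote{The range of $k$ in (iii) is left implicit in \cite{source}, and we take it from the proof given there. The Appendix also covers $2^n<k\leq2^{n+1}$.} The last paragraph records what our proof gives in addition.

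\begin{thm}[Inevitability, typicality and undetectability of instability]\label{thm:main}
Let $n\geq2$, $L\geq2$, $N_1\geq2n$ and $N_2,\dots,N_{L-1}\geq1$. Let $\varepsilon\in(0,\sqrt n-1)$ and $0<\delta\leq\varepsilon/\sqrt n$, and call a radius $\rho$ \emph{admissible} if $\rho=\alpha/\sqrt n$ for some $\alpha\in(0,\varepsilon/2)$. There are networks $f,\tilde f\in\mathcal{NN}_{\mathbf{N},L}$ and uncountably many $\delta$-separated distributions such that the following hold for each of these distributions and every loss function.
\begin{itemize}
\item[(i)] Almost surely, $f$ is a zero-loss minimiser. For every $q\in(0,1/2)$, with probability at least $1-\exp(-2q^2M)$, some multi-set $\mathcal{U}\subset\mathcal{T}\cup\mathcal{V}$ with
\[
|\mathcal{U}|\geq\lfloor(1/2-q)M\rfloor
\]
has the following properties for every admissible $\rho$. At each point of $\mathcal{U}$, some $\zeta\in\mathbb{B}_n(\rho,0)$ destabilises $f$. A uniformly random $\zeta\in\mathbb{B}_n(\rho,0)$ destabilises $f$ at any given point of $\mathcal{U}$ with probability at least $1-2^{-n}$ (typicality), and at any $m\leq|\mathcal{U}|$ given points of $\mathcal{U}$ simultaneously with probability at least $1-m2^{-n}$ (universality).

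\item[(ii)] Almost surely, $\tilde f$ is a zero-loss minimiser and is $\rho$-robust throughout $\mathcal{T}\cup\mathcal{V}$ for every admissible $\rho$, even if the sample is infinite. For all $\lambda,\Lambda>0$ there are pairs $f_\lambda,\tilde f_\lambda$ and $f_\Lambda,\tilde f_\Lambda$ with the above properties of $f,\tilde f$ and with
\[
\|\Theta(f_\lambda)-\Theta(\tilde f_\lambda)\|_\infty<\lambda,\qquad
\|\Theta(f_\Lambda)-\Theta(\tilde f_\Lambda)\|_\infty>\Lambda.
\]

\item[(iii)] For the same network $\tilde f$:
\begin{itemize}
\item[a)] there are uncountably many $\delta$-separated distributions for which (i) holds with $\tilde f$ in place of $f$;
\item[b)] for each $k\in\{0,\dots,2^n\}$, with $p=k/2^{n+1}$, there are uncountably many $\delta$-separated distributions with the following property. For every admissible $\rho$, the network $\tilde f$ is $\rho$-robust throughout $\mathcal{T}\cup\mathcal{V}$ with probability $(1-p)^M$, whereas with probability $p$ arbitrarily small perturbations destabilise it at a further independent draw.
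\end{itemize}
\end{itemize}

In fact, the typicality and universality probabilities both equal $1$. Moreover, it suffices to assume $N_1\geq3$ and $0<\delta\leq1$, every $\rho\in(0,1/2)$ may be taken as admissible, and $p$ may be any number in $[0,1/2]$.
\end{thm}

We prove the theorem in the Appendix, using no result from \cite{source}.

\subsection{Interpretation of results}

The last paragraph of the theorem shows that these phenomena do not need high dimension. Already for $n=2$, almost every small perturbation destabilises $f$ on all of $\mathcal{U}$ at once. In (iii)~b) the failure probability $p>0$ can be arbitrarily small while $n$ stays fixed. Hence no sample size depending only on $n$ makes it likely that an existing instability will be observed.

Nor is the simplification obtained by making one class rare or by repeating one sample point. Both labels have probability $1/2$ in our distributions, and the law of $(x_2,\dots,x_n)$ is arbitrary. If that law has no atoms, the sample points are almost surely distinct.

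For balanced classes the fraction $1/2$ in (i) cannot be improved. The set where a network outputs $0$ is open, so a correctly classified point with label $0$ never belongs to $\mathcal{U}$.

\subsection{Discussion}

\subsubsection{Relation to earlier constructions}

We keep several ideas of \cite{source}: placing one class on the decision boundary, exploiting the constant part of the activation, moving biases to pass between $f$ and $\tilde f$, rescaling by a factor $\kappa$, giving small mass to the unstable points in (iii)~b), and counting by Hoeffding's inequality. Data on parallel planes appear in the work of Khoury and Hadfield-Menell \cite{khoury}. Tanay and Griffin \cite{tanay} attribute adversarial examples to a decision boundary lying close to the data. The identity $h(t)+h(-t)=h(|t|)$ used below is folklore for ReLU.

The step that shortens the proof is to give the decision set both an isolated point and a half-line. The isolated point makes volume estimates and union bounds unnecessary. The half-line lets the same function serve as the robust network. Neither the networks nor the distributions then depend on $\varepsilon$ or $\delta$. The example in \cite{source} has a solid convex acceptance region and ours does not, but the theorem makes no claim about that shape. Both examples have data exactly on the decision boundary. At a positive distance from it, random perturbations can behave very differently \cite{sutton}.

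\subsubsection{Instabilities and regularisation}

As in \cite{source}, small weights do not prevent instability. Multiplying the output layer of the networks \eqref{eq:net} by $\kappa$ does not change their outputs. All their weights are then at most $3\kappa$ in absolute value, and $\kappa>0$ is arbitrary. If $\theta=0$, as for ReLU, the biases are $O(\kappa)$ too.

\subsubsection{Saturating activations}

It is remarked in \cite{source} that a monotone activation need only be strictly monotone on some interval $[\theta,\theta_1]$. Our proof allows this as well. If $\kappa\leq2(\theta_1-\theta)$, the function $h$ of the Appendix is non-decreasing, and strictly increasing on $[0,1/2]$. This suffices for \eqref{eq:key}, since $\max(3t-1,0)<\min(|t|,1/2)$ for all non-zero $t<1/2$. The distant pair in (ii) is then obtained by multiplying the output layer of one network by a large positive constant.

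\section{Conclusion}\label{sec:conclusion}

The theorem of \cite{source} follows from the behaviour of one univariate classifier and its translate near three points. Three neurons in the first hidden layer and one in each further hidden layer are enough, in every dimension $n\geq2$. Like the original argument, ours needs an activation that is constant on a half-line, so it does not address the logistic sigmoid or the hyperbolic tangent.

\begin{thebibliography}{9}

\bibitem{source}
Bastounis, A., Gorban, A.N., Hansen, A.C., Higham, D.J., Prokhorov, D., Sutton, O., Tyukin, I.Y., Zhou, Q.: The boundaries of verifiable accuracy, robustness, and generalisation in deep learning. In: ICANN 2023. Springer (2023). arXiv:2309.07072

\bibitem{bhv}
Bastounis, A., Hansen, A.C., Vla\v{c}i\'c, V.: The mathematics of adversarial attacks in AI -- why deep learning is unstable despite the existence of stable neural networks. arXiv:2109.06098 (2021)

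\bibitem{survey}
Bastounis, A., Higham, D.J., Tyukin, I.: A survey of inevitability results in AI instability. Preprint, \url{https://webhomes.maths.ed.ac.uk/~dhigham/Publications/P173.pdf}

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. \textbf{58}(301), 13--30 (1963)

\bibitem{khoury}
Khoury, M., Hadfield-Menell, D.: On the geometry of adversarial examples. arXiv:1811.00525 (2018)

\bibitem{moosavi}
Moosavi-Dezfooli, S.M., Fawzi, A., Fawzi, O., Frossard, P.: Universal adversarial perturbations. In: CVPR (2017)

\bibitem{sutton}
Sutton, O.J., Zhou, Q., Tyukin, I.Y., Gorban, A.N., Bastounis, A., Higham, D.J.: How adversarial attacks can disrupt seemingly stable accurate classifiers. Neural Networks \textbf{180}, 106711 (2024)

\bibitem{szegedy}
Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I., Fergus, R.: Intriguing properties of neural networks. arXiv:1312.6199 (2013)

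\bibitem{tanay}
Tanay, T., Griffin, L.: A boundary tilting perspective on the phenomenon of adversarial examples. arXiv:1608.07690 (2016)

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

Since $n\geq2$ and $\varepsilon<\sqrt n$, the hypotheses give $N_1\geq3$, $\delta\leq1$, and $0<\rho<1/2$ for every admissible $\rho$. We use nothing else about $N_1$, $\delta$ and $\rho$.

\subsubsection*{Proof of statement (i) of the theorem}

{\it Part 1: the data.}
For $p\in[0,1/2]$ and a Borel probability measure $\mu$ on $[-1,1]^{n-1}$, define $\mathcal{D}_{p,\mu}$ by taking
\[
(x_1,\ell)=(-1,0),\ (0,1),\ (1,1)\quad\text{with probabilities}\quad \tfrac12,\ p,\ \tfrac12-p,
\]
and drawing $(x_2,\dots,x_n)$ from $\mu$, independently of $(x_1,\ell)$. Points with different labels differ by at least $1$ in the first coordinate, so $\mathcal{D}_{p,\mu}$ is $\delta$-separated. For each fixed $p$, varying $\mu$ gives uncountably many distributions.

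\smallskip
{\it Part 2: the networks.}
Fix $\kappa>0$ and put $h(t)=\pm\big(g_\theta(\theta+\kappa t)-g_\theta(\theta)\big)$, with the sign that makes $h$ strictly increasing on $[0,\infty)$. Then $h=0$ on $(-\infty,0]$, so
\[
F(t):=h(t)+h(-t)-h(3t-1)=h(|t|)-h(3t-1).
\]
We have $F(0)=0$. For $t\neq0$, the inequality $h(|t|)\leq h(3t-1)$ is equivalent to $|t|\leq3t-1$, that is, to $t\geq1/2$. Hence
\begin{equation}\label{eq:key}
F(t)\leq0\iff t\in\{0\}\cup[1/2,\infty).
\end{equation}
For $c\in\{0,1\}$ let
\begin{equation}\label{eq:net}
\varphi_c(x)=\sign\Big(-h^{\circ(L-2)}\big(F(x_1-c)\big)\Big).
\end{equation}
Each occurrence of $h$ is one neuron, because the affine maps on either side of $g_\theta$ can be absorbed into the maps $G^l$. Thus $\varphi_c$ uses three neurons in the first hidden layer and one in each later hidden layer. Setting all unused weights and biases to zero gives $\varphi_c\in\mathcal{NN}_{\mathbf{N},L}$.

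Since $h(u)\leq0$ exactly when $u\leq0$, \eqref{eq:key} shows that $\varphi_c(x)=1$ exactly when $x_1=c$ or $x_1\geq c+1/2$. Set $f=\varphi_1$ and $\tilde f=\varphi_0$. Both depend only on $x_1$, and whenever $0<|\zeta_1|<1/2$ their values are
\begin{equation}\label{eq:table}
\setlength{\arraycolsep}{6pt}
\begin{array}{rcc|cc|cc}
x_1&\ell&\text{probability}&f(x)&f(x+\zeta)&\tilde f(x)&\tilde f(x+\zeta)\\ \hline
-1&0&1/2&0&0&0&0\\
0&1&p&0&0&1&0\\
1&1&1/2-p&1&0&1&1
\end{array}
\end{equation}

\smallskip
{\it Part 3: instability.}
Take $p=0$, so that only the first and last rows of \eqref{eq:table} occur. In both rows $f(x)=\ell$, so $f$ is a zero-loss minimiser. Let $\mathcal{U}$ consist of the sample points in the last row. Its size is binomial with parameters $M$ and $1/2$, and Hoeffding's inequality \cite{hoeffding} for such a variable states that
\[
P\big(|\mathcal{U}|\leq(1/2-q)M\big)\leq\exp(-2q^2M)\qquad\text{for all } q>0.
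\]
By \eqref{eq:table}, every $\zeta\in\mathbb{B}_n(\rho,0)$ with $\zeta_1\neq0$ destabilises $f$ at all points of $\mathcal{U}$ at once. A uniformly random $\zeta$ has $\zeta_1\neq0$ with probability $1$. This gives existence, typicality and universality together.

\subsubsection*{Proof of statement (ii) of the theorem}

Keep $p=0$. The first and last rows of \eqref{eq:table} show that $\tilde f$ is correct and $\rho$-robust on the whole support of $\mathcal{D}_{0,\mu}$, and hence on samples of any size.

In \eqref{eq:net}, the number $c$ enters only through three first-layer biases, namely $\theta-\kappa c$, $\theta+\kappa c$ and $\theta-\kappa-3\kappa c$. Therefore
\[
\|\Theta(f)-\Theta(\tilde f)\|_\infty=3\kappa.
\]
The functions computed by $f$ and $\tilde f$ do not depend on $\kappa$, so the choices $\kappa<\lambda/3$ and $\kappa>\Lambda/3$ give the two required pairs.

\subsubsection*{Proof of statement (iii) of the theorem}

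For a), take $p=1/2$. By \eqref{eq:table}, $\tilde f$ is correct in every row. The middle row now has probability $1/2$, and $\tilde f$ behaves there exactly as $f$ does in the last row. So Part~3 applies to $\tilde f$, with $\mathcal{U}$ the sample points in the middle row.

For b), take $p=k/2^{n+1}$, or any other $p\in[0,1/2]$. By \eqref{eq:table}, $\tilde f$ is $\rho$-robust in the first and last rows, and arbitrarily small perturbations destabilise it in the middle row. All $M$ draws miss the middle row with probability $(1-p)^M$, and a further draw falls in it with probability $p$. (For $p\in(1/2,1]$ the same holds with row probabilities $1-p$, $p$, $0$.) \qed

\end{document}
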